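# A SHORT PROOF OF THE MONTEIRO–TSUCHIYA BOUND FOR THE MTY PREDICTOR-CORRECTOR ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strictly feasible primal-dual pair of linear programs in standard form, with an $m\times n$ constraint matrix $A$ of full row rank. Monteiro and Tsuchiya proved that the Mizuno–Todd–Ye predictor-corrector (MTY P-C) algorithm, run from a well-centered point in a 2-norm neighborhood of fixed opening, reduces the normalized duality gap from $\mu_0$ to $\eta$ in $\mathcal O(T(\mu_0/\eta)+n^{3.5}\log(\bar\chi_A^*+n))$ iterations. Here $T(t)=\min\{n^2\log\log t,\log t\}$, and $\bar\chi^*_A$ is a scaling-invariant condition number of $A$. We give a short, self-contained proof of this theorem, which also lowers $n^{3.5}$ to $n^{2.5}$. It uses no crossover events, layered least squares steps, or ordered partitions. Instead we fix one optimal solution $(x^*,y^*,s^*)$ and show directly that the predictor step is long unless the normalized duality gap is close to one of the products $x_i^*s_j^*$.

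**Key words.** linear programming, interior-point algorithms, predictor-corrector, central path, condition number, scale-invariance, curvature integral

**AMS subject classifications.** 65K05, 68Q25, 90C05, 90C51, 90C60

## 1. Introduction.

Let $A\in\Re^{m\times n}$, $b\in\Re^m$, and $c\in\Re^n$. This paper concerns the linear program

$$\min\{c^Tx : Ax=b,\ x\ge0\} \tag{1.1}$$

and its dual

$$\max\{b^Ty : A^Ty+s=c,\ s\ge0\}. \tag{1.2}$$

The classical iteration bounds for interior-point methods, beginning with Karmarkar [6] and Renegar [14], are proportional to the number of digits by which the duality gap must be reduced. For the MTY P-C algorithm of Mizuno, Todd, and Ye [9], the bound for reducing the normalized gap from $\mu_0$ to $\eta$ is $\mathcal O(\sqrt n\log(\mu_0/\eta))$.

Following the work of Tardos [17] on bounds that depend only on $A$, Vavasis and Ye [19] designed an interior-point method that terminates in $\mathcal O(n^{3.5}\log(\bar\chi_A+n))$ iterations. The condition number $\bar\chi_A$ is recalled in subsection 2.2. Their method takes special layered least squares (LLS) steps, and their analysis counts so-called crossover events on the central path. A variant was given in [10].

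Monteiro and Tsuchiya [11] then showed that the unmodified MTY P-C algorithm is nearly as fast. For fixed neighborhood opening, it needs

$$\mathcal O\Big(\min\Big\{\sqrt n\log(\mu_0/\eta),\ T(\mu_0/\eta)+n^{3.5}\log(\bar\chi^*_A+n)\Big\}\Big) \tag{1.3}$$

iterations, where $T(t)\equiv\min\{n^2\log\log t,\log t\}$ and $\bar\chi_A^*$ is the infimum of $\bar\chi_A$ over column scalings. Their proof compares the predictor direction with LLS directions for two kinds of ordered partitions, and produces crossover events by a case analysis. In [12] they obtained the related bound $\mathcal O(n^{3.5}\log(\bar\chi_A^*+n))$ for a curvature integral of the central path.

Later progress has mainly concerned stronger steps. Lan, Monteiro, and Tsuchiya [7] removed the term $T$ by using trust-region steps. Dadush, Huiberts, Natura, and Végh [2] gave a scaling-invariant LLS method with the bound $\mathcal O(n^{2.5}\log n\,\log(\bar\chi^*_A+n))$, using an amortized form of the crossover argument. Allamigeon et al. [1] bounded the iteration count of a subspace LLS method by the straight line complexity of the central path. That quantity is in turn polynomial in $n$ and $\log\bar\chi_A^*$; see [3] and the account in [4]. We know of no proof of (1.3) that avoids LLS directions and crossover events.

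Here we give such a proof, and obtain (1.3) with $n^{2.5}$ in place of $n^{3.5}$. Fix a basic optimal solution $(x^*,y^*,s^*)$, and call the positive products $x_i^*s_j^*$ the *critical values*. There are at most $m(n-m)$ of them. We show that an iteration starting at normalized gap $\mu$ multiplies the gap by at most

$$\mathcal O(n^6\bar\chi_A^2)\cdot\max_{t\ \text{critical}}\ \min\{t/\mu,\ \mu/t\}. \tag{1.4}$$

This estimate comes from expanding the second-order term of the predictor step over the pairs $(i,j)$ and applying the definition of $\bar\chi_A$ to each summand.

Both terms of the iteration bound can be read from (1.4) on the $\log\mu$ axis. Each critical value is surrounded by a window of length $\mathcal O(\log(\bar\chi_A+n))$, which the algorithm crosses with steps of length $\Omega(1/\sqrt n)$. Outside the windows, a step is at least as long as the distance to the nearest window. These steps grow geometrically, which accounts for the double logarithm.

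Several ingredients come from earlier work. The picture of $\mathcal O(n^2)$ curved pieces joined by straight ones is due to Vavasis and Ye [19]. Comparing the predictor direction with an optimal solution is the device behind the quadratic convergence proofs of Ye, Güler, Tapia, and Zhang [20] and Mehrotra [8]; we use it along the whole path. The choice of critical values was suggested by the circuit augmentations of an optimal solution that Dadush, Koh, Natura, Olver, and Végh [3] use to bound straight line complexity. Counting iterations by an integral goes back to Sonnevend, Stoer, and Zhao [15]. The contribution of this paper is the estimate (1.4), its direct proof, and the resulting derivation of (1.3).

Section 2 describes the algorithm, proves its standard one-step properties, and states the main theorem. Section 3 proves the two lemmas behind (1.4), and section 4 counts the iterations. Section 5 records two consequences, and section 6 closes with some remarks.

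We write $e$ for the all-ones vector and $e_i$ for the $i$th unit vector. Products, quotients, and powers of vectors are taken componentwise. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, so that $\|uv\|\le\|u\|\,\|v\|$ for vectors $u,v$. Logarithms are natural, and $\log 0=-\infty$.

## 2. The problem and the predictor-corrector algorithm.

This section fixes the setting and states the main result. Apart from Theorem 2.2, its content is standard.

### 2.1. Assumptions and neighborhoods.

Let $\mathcal F^{++}$ be the set of triples $w=(x,y,s)$ that are feasible for (1.1) and (1.2) and satisfy $x>0$ and $s>0$. As in [11], we assume the following.

**A.1.** $\mathcal F^{++}$ is nonempty.

**A.2.** $A$ has rank $m$.

We also take $1\le m<n$. In the remaining cases $m=0$ and $m=n$, one of $\Delta x,\Delta s$ in (2.2) below vanishes, and the first predictor step reaches an optimal solution.

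The normalized duality gap of $w$ is $\mu(w)\equiv x^Ts/n$. The 2-norm neighborhood of opening $\beta$ is

$$\mathcal N(\beta)\equiv\{w\in\mathcal F^{++}:\ \|xs-\mu(w)e\|\le\beta\mu(w)\}.$$

### 2.2. Condition number.

With $\mathcal D$ the set of $n\times n$ diagonal matrices with positive diagonal, put

$$\bar\chi_A\equiv\sup_{D\in\mathcal D}\|A^T(ADA^T)^{-1}AD\|,\qquad \bar\chi_A^*\equiv\inf_{D\in\mathcal D}\bar\chi_{AD}. \tag{2.1}$$

The supremum is finite [5, 16, 18]. The proof of the main theorem uses no other property of $\bar\chi_A$ beyond its definition.

### 2.3. The P-C step and the main result.

For $w\in\mathcal F^{++}$ with $\mu=\mu(w)$, and for $\sigma\in\{0,1\}$, let $\Delta w=(\Delta x,\Delta y,\Delta s)$ solve

$$s\Delta x+x\Delta s=\sigma\mu e-xs,\qquad A\Delta x=0,\qquad A^T\Delta y+\Delta s=0. \tag{2.2}$$

The solution for $\sigma=0$ is the predictor direction $\Delta w^{\rm a}$, and the solution for $\sigma=1$ is the corrector direction.

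Fix $\beta\in(0,1/4]$. An iteration of the MTY P-C algorithm starts from $w\in\mathcal N(\beta)$ and first moves to $w^{\rm a}=w+\alpha_{\rm a}\Delta w^{\rm a}$, where

$$\alpha_{\rm a}\equiv\sup\{\alpha\in[0,1]:\ w+\alpha'\Delta w^{\rm a}\in\mathcal N(2\beta)\text{ for all }\alpha'\in[0,\alpha]\}.$$

If $\alpha_{\rm a}=1$, then $w^{\rm a}$ is optimal, and the algorithm stops with $w^+=w^{\rm a}$. Otherwise, the next iterate $w^+$ is obtained by a unit step along the corrector direction at $w^{\rm a}$.

It is convenient to express (2.2) through projections. Put $\delta\equiv(s/x)^{1/2}$ and $H\equiv\mathrm{Diag}(\delta)$, and let

$$Q\equiv H^{-1}A^T(AH^{-2}A^T)^{-1}AH^{-1},\qquad P\equiv I-Q. \tag{2.3}$$

These are the orthogonal projections onto $\mathrm{Im}(H^{-1}A^T)$ and $\mathrm{Ker}(AH^{-1})$, respectively. Dividing the first equation of (2.2) by $(xs)^{1/2}$ gives

$$H\Delta x=Ph,\qquad H^{-1}\Delta s=Qh,\qquad\text{where } h\equiv(\sigma\mu e-xs)/(xs)^{1/2}. \tag{2.4}$$

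The progress of an iteration is governed by

$$\omega(w)\equiv\|\Delta x^{\rm a}\Delta s^{\rm a}\|/\mu(w).$$

The next result is due to Mizuno, Todd, and Ye [9]. We include a proof for completeness.

**Proposition 2.1.** *Let $\beta\in(0,1/4]$ and $w\in\mathcal N(\beta)$. Then $\omega(w)\le n/2$, the point $w^+$ is optimal or lies in $\mathcal N(\beta)$, and*

$$\frac{\mu(w^+)}{\mu(w)}\le\min\Big\{1-\sqrt{\beta/n},\ \frac{\omega(w)}{\beta}\Big\}. \tag{2.5}$$

*Proof.* For either direction, at any point of $\mathcal F^{++}$, (2.4) gives $\Delta x^T\Delta s=0$ and

$$\|\Delta x\Delta s\|\le\|Ph\|\,\|Qh\|\le\|h\|^2/2.$$

For $\alpha\in[0,1]$, the point $w_\alpha=w+\alpha\Delta w$ satisfies $x_\alpha s_\alpha=(1-\alpha)xs+\alpha\sigma\mu e+\alpha^2\Delta x\Delta s$. Its normalized gap is therefore $\mu_\alpha=(1-\alpha+\alpha\sigma)\mu$, and

$$\|x_\alpha s_\alpha-\mu_\alpha e\|\le(1-\alpha)\|xs-\mu e\|+\alpha^2\|\Delta x\Delta s\|. \tag{2.6}$$

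As long as $\mu_\alpha>0$ and the left-hand side stays at most $2\beta\mu_\alpha$, no component of $x_\alpha s_\alpha$ vanishes. By continuity, $w_\alpha$ then stays in $\mathcal N(2\beta)$.

For the predictor, $\|h\|^2=n\mu$, so $\omega\equiv\omega(w)\le n/2$. By (2.6), every $\alpha\in[0,1)$ with $\alpha^2\omega\le\beta(1-\alpha)$ satisfies $\alpha\le\alpha_{\rm a}$. This condition holds for $\alpha=\sqrt{\beta/n}\le1/2$, and it holds whenever $\alpha\le1-\omega/\beta$. Hence $\mu(w^{\rm a})/\mu(w)=1-\alpha_{\rm a}$ obeys the bound in (2.5). If $\alpha_{\rm a}<1$, then $w^{\rm a}\in\mathcal N(2\beta)$.

For the corrector at a point of $\mathcal N(2\beta)$ with normalized gap $\mu$, we have $\|h\|^2\le4\beta^2\mu/(1-2\beta)\le2\beta\mu$. The right-hand side of (2.6) is thus at most $(2(1-\alpha)+\alpha^2)\beta\mu\le2\beta\mu$. The unit step therefore ends in $\mathcal N(\beta)$, and it leaves the gap unchanged. ∎

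We can now state the main result.

**Theorem 2.2.** *Assume A.1, A.2, and $1\le m<n$. Let $\beta\in(0,1/4]$, $w^0\in\mathcal N(\beta)$, and $0<\eta<\mu_0\equiv\mu(w^0)$. Put*

$$\ell\equiv\log(\mu_0/\eta),\qquad r\equiv m(n-m),\qquad K^*\equiv n^6(1+\bar\chi_A^*)^2/\beta.$$

*Then the MTY P-C algorithm started from $w^0$ produces an iterate $w^k$ with $\mu(w^k)\le\eta$, which is optimal or lies in $\mathcal N(\beta)$, for some*

$$k\le1+\min\Big\{\sqrt{n/\beta}\;\ell,\ \ 3r\log\Big(1+\frac{\ell}{r}\Big)+3r\sqrt{n/\beta}\,(1+\log K^*)\Big\}. \tag{2.7}$$

This contains Theorem 2.6 of [11]. Indeed, $1\le r\le n^2$ gives

$$r\log(1+\ell/r)\le\min\{n^2\log(1+\ell),\ \ell\},$$

and the right-hand side is at most $2T(\mu_0/\eta)$ when $\mu_0/\eta\ge8$. For fixed $\beta$, the bound (2.7) is therefore

$$\mathcal O\Big(\min\Big\{\sqrt n\log(\mu_0/\eta),\ T(\mu_0/\eta)+n^{2.5}\log(\bar\chi_A^*+n)\Big\}\Big).$$

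When $1<\mu_0/\eta<8$, the quantity $T$ can be negative, and (1.3) has to be read with $\max\{T,0\}$ in place of $T$ and with one iteration always allowed. In that range (2.7) gives $1+\mathcal O(\sqrt n\,\ell)=\mathcal O(\sqrt n)$ iterations, so it is covered as well.

## 3. Basic tools.

This section bounds $\omega(w)$ in terms of $\mu(w)$. Subsection 3.1 treats the projections $P$ and $Q$, and subsection 3.2 applies the result to the predictor direction.

### 3.1. Products of columns of the two projections.

**Lemma 3.1.** *Let $\delta\in\Re^n$ be positive, let $H=\mathrm{Diag}(\delta)$, and define $P$ and $Q$ by (2.3). Then, for all $i,j$,*

$$\|(Qe_i)(Pe_j)\|\le(1+\bar\chi_A)^2\min\{\delta_i/\delta_j,\ \delta_j/\delta_i\}.$$

*Proof.* The matrix $HQH^{-1}$ is the one in (2.1) with $D=H^{-2}$, and $H^{-1}QH$ is its transpose. Both have norm at most $\bar\chi_A$. Hence, for $p=\pm1$, the matrices $H^pQH^{-p}$ and $H^{-p}PH^p$ have norm at most $1+\bar\chi_A$. Applying them to $\delta_i^pe_i$ and $\delta_j^{-p}e_j$, respectively, gives

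$$\|H^pQe_i\|\le(1+\bar\chi_A)\delta_i^p,\qquad\|H^{-p}Pe_j\|\le(1+\bar\chi_A)\delta_j^{-p}.$$

Since $(Qe_i)(Pe_j)=(H^pQe_i)(H^{-p}Pe_j)$, its norm is at most $(1+\bar\chi_A)^2(\delta_i/\delta_j)^p$ for both choices of $p$. ∎

### 3.2. Critical values and the predictor direction.

By A.1 and A.2, the pair (1.1), (1.2) has an optimal basis. Fix the corresponding optimal solution $(x^*,y^*,s^*)$, and put

$$B\equiv\{i:x_i^*>0\},\qquad N\equiv\{j:s_j^*>0\}.$$

Then $|B|\le m$ and $|N|\le n-m$. We need neither nondegeneracy nor strict complementarity. Define

$$\Gamma\equiv\{\log(x_i^*s_j^*):\ i\in B,\ j\in N\},\qquad\rho(\lambda)\equiv\min_{\gamma\in\Gamma}|\lambda-\gamma|,$$

where we take $\Gamma=\{0\}$ if $B$ or $N$ is empty. Thus $1\le|\Gamma|\le r$.

**Lemma 3.2.** *Let $\beta\in(0,1/4]$, $w\in\mathcal N(\beta)$, and $\mu=\mu(w)$. Then*

$$\omega(w)\le n^6(1+\bar\chi_A)^2\exp(-\rho(\log\mu)).$$

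*Proof.* For the predictor, the vector in (2.4) is $h=-Hx=-H^{-1}s$. Feasibility gives $QH(x-x^*)=0$ and $PH^{-1}(s-s^*)=0$. Therefore

$$H\Delta x^{\rm a}=-PH^{-1}s^*,\qquad H^{-1}\Delta s^{\rm a}=-QHx^*.$$

Multiplying these two vectors componentwise, we obtain

$$\frac{\Delta x^{\rm a}\Delta s^{\rm a}}{\mu}=\sum_{i\in B}\sum_{j\in N}\frac{x_i^*s_j^*}{\mu}\,\frac{\delta_i}{\delta_j}\,(Qe_i)(Pe_j). \tag{3.1}$$

Fix a pair $(i,j)\in B\times N$, and write $\tau=x_i^*s_j^*/\mu$ and $g=\delta_i/\delta_j$. By Lemma 3.1, the corresponding summand has norm at most

$$(1+\bar\chi_A)^2\min\{\tau,\ \tau g^2\}. \tag{3.2}$$

From $(x-x^*)^T(s-s^*)=0$ and $(x^*)^Ts^*=0$ we get $(x^*)^Ts+x^Ts^*=n\mu$. All terms of these inner products are nonnegative, so $x_i^*s_i+x_js_j^*\le n\mu$. Since $xs\ge(1-\beta)\mu e$, it follows that

$$\tau g=\frac{(x_i^*s_i)(x_js_j^*)}{\mu\sqrt{x_is_i}\sqrt{x_js_j}}\le\frac{(n\mu/2)^2}{(1-\beta)\mu^2}\le n^2.$$

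Hence $\tau g^2\le n^4/\tau$, and (3.2) is at most $n^4(1+\bar\chi_A)^2\min\{\tau,1/\tau\}$. Finally,

$$\min\{\tau,1/\tau\}=\exp\big(-|\log\mu-\log(x_i^*s_j^*)|\big)\le\exp(-\rho(\log\mu)),$$

and (3.1) has at most $n^2$ summands. ∎

## 4. Convergence analysis.

It remains to count steps on the $\log\mu$ axis.

*Proof of Theorem 2.2.* Put $\theta\equiv\sqrt{\beta/n}$, $K\equiv n^6(1+\bar\chi_A)^2/\beta$, and $\lambda_k\equiv\log\mu(w^k)$. Proposition 2.1 and Lemma 3.2 give

$$\lambda_k-\lambda_{k+1}\ge f(\lambda_k),\qquad\text{where } f(\lambda)\equiv\max\{\theta,\ \rho(\lambda)-\log K\}. \tag{4.1}$$

Let $k^*$ be the first index with $\mu(w^{k^*})\le\eta$. The numbers $\lambda_0>\dots>\lambda_{k^*-1}$ lie in the interval $J\equiv[\log\eta,\log\mu_0]$, which has length $\ell$. Since $f\ge\theta$, we have $k^*-1\le\ell/\theta$. This is the first bound in (2.7).

The function $f$ is 1-Lipschitz. For $0\le k\le k^*-2$, (4.1) therefore implies

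$$\int_{\lambda_{k+1}}^{\lambda_k}\frac{d\lambda}{f(\lambda)}\ge\int_0^{f(\lambda_k)}\frac{du}{f(\lambda_k)+u}=\log2.$$

Summing over $k$ yields

$$(k^*-1)\log2\le\int_J\frac{d\lambda}{f(\lambda)}. \tag{4.2}$$

Cut $J$ at the points of $\Gamma$ and at the midpoints between consecutive points of $\Gamma$. This gives $2r$ intervals, some possibly empty, with lengths $\ell_1,\dots,\ell_{2r}$. On each of them $\rho$ is nonnegative and affine with slope $\pm1$. Thus $\rho(\lambda)\ge u$, where $u$ is the distance from $\lambda$ to the endpoint at which $\rho$ is smaller. With $a\equiv1+\log K$, the $q$th interval contributes to (4.2) at most

$$\int_0^{\ell_q}\frac{du}{\max\{\theta,\ u-\log K\}}\le\frac a\theta+\int_a^{a+\ell_q}\frac{du}{u-\log K}=\frac a\theta+\log(1+\ell_q).$$

We add these bounds and use the concavity of the logarithm together with $2/\log2<3$. The result is

$$k^*-1\le3r\sqrt{n/\beta}\,(1+\log K)+3r\log(1+\ell/r). \tag{4.3}$$

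To replace $K$ by $K^*$, take any $D\in\mathcal D$, change the data to $(AD,b,Dc)$, and map each point $(x,y,s)$ to $(D^{-1}x,y,Ds)$. This map preserves feasibility and the product $xs$, and it carries solutions of (2.2) to solutions of (2.2). It therefore carries iterates to iterates and leaves $k^*$ unchanged. Consequently (4.3) holds with $\bar\chi_{AD}$ in place of $\bar\chi_A$. Taking the infimum over $D$ gives the second bound in (2.7). ∎

## 5. Implications of the main result.

We first consider integral data. Let $L$ and $L_A$ be the input sizes of $(A,b,c)$ and $A$. For integral $A$, one has $\bar\chi_A\le2^{\mathcal O(L_A)}$ [19, Lemma 24]. Substituting this into Theorem 2.2 gives the following bound, for iterations performed in exact arithmetic.

**Corollary 5.1.** *In the setting of Theorem 2.2, suppose that $\beta$ is fixed, $(A,b,c)$ is integral, and $\mu_0/\eta\le2^{\mathcal O(L)}$. Then the MTY P-C algorithm reaches a normalized gap of at most $\eta$ within*

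$$\mathcal O\Big(\min\Big\{\sqrt nL,\ \min\{L,n^2\log L\}+n^{2.5}(L_A+\log n)\Big\}\Big)$$

*iterations.*

Next, let $w(\nu)=(x(\nu),y(\nu),s(\nu))$ denote the central path, that is, the point of $\mathcal F^{++}$ with $xs=\nu e$. The curvature of Sonnevend, Stoer, and Zhao [15] is $\kappa(\nu)\equiv\|\nu\,\dot x(\nu)\dot s(\nu)\|^{1/2}$. Lemma 3.2 also yields the bound of [12] on its integral, again with a factor $n$ to spare. Further bounds on the curvature of the central path are given in Natura's thesis [13].

**Corollary 5.2.** *Under A.1, A.2, and $1\le m<n$,*

$$\int_0^\infty\frac{\kappa(\nu)}{\nu}\,d\nu=\mathcal O\big(m(n-m)\sqrt n\,\log(\bar\chi_A^*+n)\big).$$

*Proof.* Differentiating the equations of the central path shows that the predictor direction at $w(\nu)$ is $-\nu\dot w(\nu)$. Hence $\kappa(\nu)^2=\omega(w(\nu))$. With $C\equiv n^6(1+\bar\chi_A)^2$, Proposition 2.1 and Lemma 3.2 give

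$$\kappa(\nu)\le\min\{\sqrt n,\ \sqrt C\exp(-\rho(\log\nu)/2)\}.$$

Substitute $\lambda=\log\nu$ and cut the real line as in section 4. The integral is then at most

$$2r\int_0^\infty\min\{\sqrt n,\ \sqrt C\exp(-u/2)\}\,du\le2r(\sqrt n\log C+2).$$

Column scaling does not change $\kappa$, so $\bar\chi_A$ may be replaced by $\bar\chi_A^*$. ∎

## 6. Concluding remarks.

A crossover argument shows that progress must occur within a bounded number of iterations, without saying in advance where the slow iterations are. Lemma 3.2 locates them in windows determined by a single optimal solution, and this is why no case analysis is needed. It also explains the saving of a factor $n$. In [11], a layer can contain scaling factors whose ratio is as large as $(\bar\chi_A+n)^{\mathcal O(n)}$. The expansion (3.1) compares only two indices at a time, so each window spans a ratio of only $(\bar\chi_A+n)^{\mathcal O(1)}$.

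The algorithm enters section 4 only through (2.5). Hence the bound (2.7) holds for every method whose iterates stay in $\mathcal N(\beta)$ and satisfy (2.5). For such a method, the passage to $\bar\chi_A^*$ is made by rescaling the sequence of iterates, which preserves $\mu$ and $\omega$.

We have not addressed the question, raised in [11], of whether the term $T(\mu_0/\eta)$ can be dropped for the MTY P-C algorithm with finite termination. Nor do we know whether the exponent $2.5$ is best possible.

## REFERENCES

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, SIAM J. Comput. (2025); arXiv:2206.08810.

[2] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, Math. Program. (2024); arXiv:1912.06252.

[3] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, *A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column*, in Proc. 56th ACM Symposium on Theory of Computing, 2024, pp. 1561–1572.

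[4] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, *Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time*, arXiv:2610.26073, 2026.

[5] I. I. Dikin, *On the speed of an iterative process*, Upr. Sist., 12 (1974), pp. 54–60 (in Russian).

[6] N. Karmarkar, *A new polynomial-time algorithm for linear programming*, Combinatorica, 4 (1984), pp. 373–395.

[7] G. Lan, R. D. C. Monteiro, and T. Tsuchiya, *A polynomial predictor-corrector trust-region algorithm for linear programming*, SIAM J. Optim., 19 (2009), pp. 1918–1946.

[8] S. Mehrotra, *Quadratic convergence in a primal-dual method*, Math. Oper. Res., 18 (1993), pp. 741–751.

[9] S. Mizuno, M. J. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Math. Oper. Res., 18 (1993), pp. 964–981.

[10] R. D. C. Monteiro and T. Tsuchiya, *A variant of the Vavasis–Ye layered-step interior-point algorithm for linear programming*, SIAM J. Optim., 13 (2003), pp. 1054–1079.

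[11] R. D. C. Monteiro and T. Tsuchiya, *A new iteration-complexity bound for the MTY predictor-corrector algorithm*, SIAM J. Optim., 15 (2004), pp. 319–347.

[12] R. D. C. Monteiro and T. Tsuchiya, *A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms*, Math. Program., 115 (2008), pp. 105–149.

[13] B. Natura, *Exact Linear Programming: Circuits, Curvature, and Diameter*, Ph.D. thesis, London School of Economics and Political Science, 2022.

[14] J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Math. Program., 40 (1988), pp. 59–93.

[15] G. Sonnevend, J. Stoer, and G. Zhao, *On the complexity of following the central path of linear programs by linear extrapolation II*, Math. Program., 52 (1991), pp. 527–553.

[16] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

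[17] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res., 34 (1986), pp. 250–256.

[18] M. J. Todd, *A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Oper. Res., 38 (1990), pp. 1006–1018.

[19] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), pp. 79–120.

[20] Y. Ye, O. Güler, R. A. Tapia, and Y. Zhang, *A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming*, Math. Program., 59 (1993), pp. 151–162.
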